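# Transitivity, Reciprocity and the Local Stability of Collective Learning on Fixed Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign/appraise/influence model of Mei, Friedkin, Lewis and Bullo, a team learns its members' skills through performance feedback and discussion, and the influence network equals the appraisal network. This paper asks what happens when the team discusses over a fixed influence network $W$ instead. We assume that the influence and observation networks are strongly connected. We prove that collective learning is locally exponentially stable, for all skill levels and all feedback sensitivities, if and only if influence is *transitive*, meaning $(W^2)_{ij}\le 2W_{ij}$ for $i\ne j$, and observation is *reciprocal*, meaning detailed balance. If either property fails, there is an open set of skills and sensitivities for which almost no initial condition leads to the optimal task assignment. The stability need not be global, but sufficiently fast discussion yields global learning when performance is bounded. We also exhibit a team of equally skilled individuals that finds the optimal assignment without discussion, and almost never finds it when discussion is sufficiently slow.

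***Index terms:*** collective learning, appraisal networks, influence networks, transitivity, reciprocity, negative imaginary systems

## 1 Introduction

### 1.1 Motivation and problem description

Mei, Friedkin, Lewis and Bullo [1] model a team that divides its work according to its members' appraisals of one another. Each member revises her self-appraisal by comparing her performance with that of the colleagues she observes. If the observation network is strongly connected, this feedback alone leads to the optimal assignment [1, Theorem 3]. Discussion is then added, so that the members also come to agree on who is skilled [1, Theorem 7].

The second result assumes that the influence network equals the appraisal network at all times. In an organization, however, who listens to whom is often set by offices and departments. One might expect this to be harmless, since averaging over any strongly connected network produces agreement and the feedback already finds the right assignment. We show that the two processes can destabilize each other, and we determine the pairs of networks for which they never do.

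### 1.2 Literature review

The general form of the model, with an unspecified influence matrix, is equation (8) of [1]. It is analyzed there only for $W=A$, and conditionally on a conjectured lower bound for the appraisals. The failures reported in [1] are numerical and come from in-degree assignment, poor observation or prejudice. Huang et al. [2] study decentralized workloads without opinion exchange, and De Pasquale and Valcher [3] let the skills evolve. Askarisichani et al. [4] report experiments in which influence follows both expertise and confidence. To our knowledge, the model of [1] has not been analyzed with DeGroot averaging [5] over a fixed network.

Our analysis borrows several ideas from control theory. Stability under all diagonal gains is a version of D-stability [6]. The phase argument in our sufficiency proof is that of negative imaginary systems [7], applied to heterogeneous agents on undirected graphs by Wang, Lanzon and Petersen [8]. Directed coupling is known to be able to destabilize higher-order agents [9, 10]. In those works the agent dynamics are given. Here they are generated by a second network, and we obtain conditions on both networks that are necessary as well as sufficient.

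### 1.3 Contribution

All networks below are strongly connected. Firstly, we show that sufficiently fast discussion leads to collective learning. For bounded performance functions, the required speed is independent of the skills and of the initial appraisals.

Secondly, as the main result, we prove that collective learning is locally exponentially stable for all skills and sensitivities exactly when influence is transitive and observation is reciprocal. Otherwise, for an open set of parameters, the team fails from almost every initial condition. A periodic orbit shows that the positive statement cannot be made global.

Thirdly, we study teams divided into groups of arbitrary sizes. Transitivity between the groups remains the exact condition for local stability at all time scales when the individuals are identical and observe the team average. If the observation network is arbitrary, the exact condition is that social power equals skill, which singles out a property of the choice $W=A$ in [1].

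### 1.4 Organization

Section 2 sets up the model and treats fast discussion. Section 3 contains the main theorem, Section 4 the model variations, and Section 5 the discussion. Proofs are in the Appendix.

### 1.5 Preliminaries

Let $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. A *Laplacian* is a matrix with zero row sums and non-positive off-diagonal entries. We use the following standard facts.

- The nonzero eigenvalues of a Laplacian $\Lambda$ lie in $\mathbb C_+$. For $c>0$, the matrix $(cI+\Lambda)^{-1}$ is non-negative with positive diagonal. If $\Lambda$ is irreducible, then $0$ is a simple eigenvalue, $e^{-t\Lambda}$ is positive for $t>0$, and every proper principal submatrix has positive determinant and non-negative inverse.
- *Birkhoff's theorem* [11]. For a positive vector $c$, let $d(c)=\log(\max_i c_i/\min_i c_i)$. If $P$ is positive and row-stochastic, there is $\rho\in(0,1)$ such that $d(Pc)\le\rho\, d(c)$ for all $c$.
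- *Hurwitz's theorem.* A locally uniform limit of zero-free holomorphic functions on $\mathbb C_+$ is zero-free or identically zero.
- *Routh–Hurwitz inequalities.* Suppose a real polynomial $\sum b_ks^k$ has positive leading coefficient and no root in $\mathbb C_+$. Then $b_1b_2\ge b_0b_3$ if it is cubic, and $b_1b_2b_3\ge b_0b_3^2+b_1^2b_4$ if it is quartic.

## 2 Problem Set-up and Fast Discussion

### 2.1 Model assumptions and notations

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\preceq$, $\mathbf 1$, $e_i$ | entry-wise order, all-ones vector, $i$-th basis vector |
| $\operatorname{int}(\Delta_n)$ | positive vectors with sum $1$ |
| $\mathcal S$ | positive row-stochastic $n\times n$ matrices |
| $v_{\rm left}(B)$ | normalized left Perron vector of $B$ |
| $A$, $A_d$ | appraisal matrix and its diagonal part |
| $W$, $L$, $\pi$ | influence matrix, $I-W$, social power $v_{\rm left}(W)$ |
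| $M$, $N$, $\mu$ | observation matrix, $I-M$, $v_{\rm left}(M)$ |

*a) Team and feedback:* The first two assumptions follow [1].

**Assumption 1** (Skills, assignment and performance). The team has $n\ge2$ members with skills $x\in\operatorname{int}(\Delta_n)$. Given appraisals $A\in\mathcal S$, the assignment is $w=v_{\rm left}(A)$ and the performances are $p_i(w)=f(x_i/w_i)$. The function $f:[0,\infty)\to[0,\infty)$ is concave, strictly increasing, and $C^1$ on $(0,\infty)$.

**Assumption 2** (Feedback). Individual $i$ responds to $p_i-\sum_km_{ik}p_k$ with sensitivity $\gamma_i>0$. The matrix $M$ is row-stochastic and irreducible.

Write $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. Such sensitivities appear in [1, Remark 4].

*b) Discussion:* The next assumption replaces $W=A$.

**Assumption 3** (Fixed influence). Appraisals are averaged according to a constant, row-stochastic, irreducible matrix $W=(w_{ij})$.

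Let $\varepsilon=\tau_{\rm ave}/\tau_{\rm app}>0$ be the ratio of the time scales of discussion and feedback, so that small $\varepsilon$ means fast discussion. With time measured in units of $\tau_{\rm ave}$, the dynamics is

$$
\dot A=-LA+\operatorname{diag}(\phi)A_d(I-A),\qquad \phi=\varepsilon\Gamma Np(w),\qquad w=v_{\rm left}(A). \tag{1}
$$

This is a $C^1$ vector field on $\mathcal S$. We denote the maximal interval of a solution by $[0,T)$.

*c) Learning and failure:* The optimal assignment is $w=x$, and the mismatch is $\mathcal H_1(w)=\sum_i|w_i/x_i-1|$. *Collective learning* is convergence to the equilibrium $A^*=\mathbf 1x^\top$. The team *learns locally* if $A^*$ is locally exponentially stable.

The team *fails almost surely* if there is $\eta>0$ such that, for Lebesgue-almost every $A(0)\in\mathcal S$:

1. $\limsup_{t\to T}\mathcal H_1(w(t))\ge\eta$;
2. $w(t)$ has no limit in $\operatorname{int}(\Delta_n)$, and has no limit at all if $f$ is bounded.

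### 2.2 Fast discussion

Define the size of the feedback and the disagreement by

$$\beta(t)=\|\phi(t)\|_\infty,\qquad \delta(t)=\max_{i,k,j}\log\frac{a_{ij}(t)}{a_{kj}(t)}.$$

**Lemma 1** (Finite-time properties). Under Assumptions 1–3, there are $\rho\in(0,1)$ and $\delta_0$, depending only on $W$, such that on $[0,T)$:

1. for $t\le t'$ and $b=\int_t^{t'}\beta$, we have $e^{-b}e^{-(t'-t)L}A(t)\preceq A(t')\preceq e^{b}e^{-(t'-t)L}A(t)$;
2. $\delta(t+1)\le\min\{\delta_0,\rho\delta(t)\}+2\int_t^{t+1}\beta$;
3. $T=\infty$ whenever $\beta$ is bounded, and in particular whenever $f$ is bounded.

**Theorem 2** (Fast discussion). Consider dynamics (1) under Assumptions 1–3, and fix $W,M,\Gamma$ and $f$.

1. If $f$ is bounded, there is $\varepsilon_0>0$ such that $A(t)\to\mathbf 1x^\top$ for all $\varepsilon<\varepsilon_0$, all $x$ and all $A(0)\in\mathcal S$.
2. If $f$ is unbounded, the same convergence holds with $\varepsilon_0$ depending also on $x$ and $A(0)$.

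The proofs are in Appendices A.1 and A.2. The optimal assignment is thus reached both without discussion and with fast discussion. The next section concerns all the time scales in between.

## 3 The Assign/Appraise/Influence Dynamics on Fixed Networks

### 3.1 Network properties and problem statement

**Definition 3** (Transitivity and reciprocity). The influence matrix is *transitive* if

$$(W^2)_{ij}\le 2w_{ij}\quad\text{for all }i\ne j. \tag{2}$$

The observation matrix is *reciprocal* if $\mu_im_{ij}=\mu_jm_{ji}$ for all $i,j$.

Condition (2) says that $L^2$ is again a Laplacian. Equivalently, it bounds second-hand influence by first-hand influence:

$$\sum_{k\ne i,j}w_{ik}w_{kj}\le(2-w_{ii}-w_{jj})\,w_{ij}. \tag{3}$$

In particular, if $i$ listens to $k$ and $k$ listens to $j\neq i$, then $i$ listens to $j$. An irreducible transitive matrix therefore has positive off-diagonal entries. The weights also matter, since a violation of (2) survives small perturbations.

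Every matrix $\mathbf 1\pi^\top$ is transitive. So is every row-stochastic matrix with off-diagonal entries $w_{ij}=c/d_{ij}$, where $d$ is a metric. Indeed, the triangle inequality reads $w_{ik}w_{kj}\le(w_{ik}+w_{jk})w_{ij}$, and summing over $k$ gives (3).

Reciprocal matrices are the row-normalizations of weighted undirected graphs. They include $\mathbf 1\mu^\top$, for which everyone uses a common benchmark.

*Problem statement:* An organization may choose its networks, but it does not know its members' skills or how strongly they react to feedback. We ask which pairs $(W,M)$ support learning for all $x$ and $\Gamma$.

### 3.2 Dynamical behavior

Let $K=\varepsilon f'(1)\Gamma=\operatorname{diag}(k_1,\dots,k_n)$, and define

$$R(s)=(sI+L)^{-1},\qquad g(s)^\top=x^\top R(s),\qquad \chi(s)=\det\big(I+\operatorname{diag}(g(s))KN\big).$$

Up to a term common to all members, $g_j$ is the transfer function from the feedback of member $j$ to the relative change in her workload.

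**Lemma 4** (Characteristic function). Under Assumptions 1–3, the Jacobian of (1) at $A^*$ is nonsingular. A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of it if and only if $\chi(s)=0$.

**Lemma 5** (Instability implies failure). Under Assumptions 1–3, if $\chi$ has a zero in $\mathbb C_+$, then the team fails almost surely.

**Lemma 6** (Transitivity as a phase condition). Let $W$ be row-stochastic and irreducible.

1. If $W$ is transitive, then $\operatorname{Im}g_j(s)<0$ for all $j$, all $x\in\operatorname{int}(\Delta_n)$, and all $s$ with $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$.
2. Otherwise, there are $i\ne j$ and $\kappa>0$ such that $1+\kappa R_{ij}$ has a zero in $\mathbb C_+$.

These lemmas are proved in Appendices A.3–A.5. They lead to the main result.

**Theorem 7** (Networks that support learning). Consider dynamics (1) under Assumptions 1–3, and fix $W,M,f$ and $\varepsilon$. The following statements are equivalent:

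1. for all $x$ and $\Gamma$, the team learns locally;
2. for all $x$ and $\Gamma$, the initial conditions for which $w(t)\to x$ do not form a null set;
3. $W$ is transitive and $M$ is reciprocal.

If statement 3 is false, the team fails almost surely for a nonempty open set of pairs $(x,\Gamma)$.

The proof is in Appendix A.6. Neither network can compensate for the other. One missing influence link permits failure whatever the observation network. Observation around a directed ring of three or more members permits failure whatever the fixed influence network.

The mechanism is clearest when one member is much more skilled than the rest. Her appraisals then essentially determine the assignment. A colleague who performs well raises his self-appraisal, but receives more work only after his opinion has reached her. If it arrives mainly through intermediaries, the correction comes late and overshoots.

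Local learning in Theorem 7 cannot be replaced by learning from every initial condition, even for the most symmetric networks.

**Proposition 8** (Periodic orbit). Let $n=3$ and $W=M=\frac13\mathbf 1\mathbf 1^\top$. There are $f,x,\Gamma,\varepsilon$ satisfying Assumptions 1–2 for which (1) has a periodic solution in $\mathcal S$ with non-constant assignment.

The proof is in Appendix A.7.

## 4 Model Variations: Groups and Adaptive Influence

The necessity proof for Theorem 7 uses very unequal skills and sensitivities. We now show that intransitive influence also harms identical individuals, and we identify a remedy. The proofs are in Appendix A.8.

Divide the team into $m\ge2$ groups of sizes $n_1,\dots,n_m\ge1$. Fix an irreducible row-stochastic $m\times m$ matrix $\bar W$, and set

$$w_{ij}=\bar w_{ab}/n_b\quad\text{for $i$ in group $a$ and $j$ in group $b$}. \tag{4}$$

*a) Variation in the team: identical individuals.*

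**Theorem 9** (Identical individuals). Consider (1) with influence (4), $x=\frac1n\mathbf 1$, $\Gamma=I$ and $M=\frac1n\mathbf 1\mathbf 1^\top$. The team learns locally for all group sizes and all $\varepsilon$ if and only if $\bar W$ is transitive. Otherwise it fails almost surely for some sizes and some $\varepsilon$.

**Example 10** (Arbitrarily slow discussion). In the setting of Theorem 9, take four groups of sizes $28,1,1,2$. Let each group listen to the next, and the last to the first. Without discussion, the team reaches the optimal assignment [1, Theorem 3]. With sufficiently fast discussion it learns, by Theorem 2. For *every* sufficiently large $\varepsilon$, it fails almost surely.

*b) Variation in the feedback: unrestricted observation.*

**Theorem 11** (Social power and skill). Consider (1) with influence (4). Fix $\bar x\in\operatorname{int}(\Delta_m)$, and give each member of group $b$ the skill $\bar x_b/n_b$. The team learns locally for all group sizes, all irreducible $M$, and all $\Gamma,\varepsilon$ if and only if $v_{\rm left}(\bar W)=\bar x$.

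*c) Variation in the influence: appraisal-based weights on a sparse graph.* A fixed network matches social power to only one skill vector. Adaptive weights can match it to all of them, without all-to-all communication.

**Corollary 12** (Sparse adaptive influence). Fix a connected undirected graph on the team. For $i\ne j$, let $w_{ij}=a_{ij}$ if $\{i,j\}$ is an edge and $w_{ij}=0$ otherwise, and place the remaining weight on $w_{ii}$. Under Assumptions 1–2, the team obeying (1) with this $W=W(A)$ learns locally for all $x,M,\Gamma$ and $\varepsilon$.

For the complete graph, this rule is $W=A$.

## 5 Further Discussion and Conclusion

### 5.1 Connections with TMS theory

Transitivity is a classical structural property of small groups [12]. The theory of transactive memory systems (TMS) regards transitive triads as a sign of good organization, and [1, Section 6.1] observes numerically that non-transitive appraisal triads disappear as a team learns. There, transitivity is an outcome of learning. Theorem 7 gives a weighted form of it a second role: when influence is fixed, transitivity is a prerequisite for learning to be stable regardless of who is skilled and how strongly they react.

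### 5.2 Conditions for collective learning

For strongly connected networks, the results give three ways to make discussion safe:

1. make it fast relative to the feedback (Theorem 2);
2. make influence transitive and observation reciprocal, which gives local learning at every speed (Theorem 7);
3. let influence follow the appraisals, which gives local learning even with sparse communication and one-way observation (Corollary 12).

### 5.3 Conclusion

Discussion can prevent a team from finding an assignment that it would have found in silence. We have characterized the fixed, strongly connected networks on which discussion never destabilizes collective learning. We have not determined the attractors of a failing team, nor whether transitivity and reciprocity imply learning from almost every initial condition. For unbounded $f$ we have not proved that $T=\infty$ for every solution, and none of the results requires it.

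## Appendix

### A.1 Proof for Lemma 1

Let $D=\operatorname{diag}(\phi)A_d$. The $j$-th column $c^j$ of $A$ satisfies

$$\dot c^j=(-L-D+\phi_je_je_j^\top)\,c^j. \tag{5}$$

The matrix $-D+\phi_je_je_j^\top$ is diagonal, with entries of modulus at most $\beta$. Since $-L$ has non-negative off-diagonal entries, the comparison theorem gives statement 1.

Statement 2 follows from statement 1, Birkhoff's theorem for $P=e^{-L}$, and the bound $d(Pc)\le\delta_0:=-\log\min_{i,j}P_{ij}$.

Statement 1 also gives

$$\min_{i,j}a_{ij}(t)\ge e^{-\int_0^t\beta}\min_{i,j}a_{ij}(0). \tag{6}$$

If $\beta$ is bounded, the solution therefore stays in a compact subset of $\mathcal S$ on bounded time intervals. This proves statement 3. ∎

Two observations are used below. First, $w_j=\sum_iw_ia_{ij}$ is a convex combination of the entries of $c^j$, so it is within a factor $e^\delta$ of each of them. Second, if $w\neq x$, then $\min_ip_i(w)<f(1)<\max_ip_i(w)$.

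### A.2 Proof for Theorem 2

Let $f$ be bounded and $\varepsilon\le1$. The constants $C$, and those implied by $O(\cdot)$, depend only on $W,M,\Gamma,f$. We have $\beta\le C\varepsilon$, and Lemma 1 gives $\delta(t)\le C$ for $t\ge1$.

Set $v=A^\top\pi$, $y_j=\log(v_j/x_j)$ and $\tilde p_j=f(e^{-y_j})$. Concavity gives $rf'(r)\le\sup f$, so $|p_j-\tilde p_j|\le C\delta$. Multiplying (5) by $\pi^\top$ shows that $|\dot y_j|\le\beta$. For $t\ge1$ we have $a_{ij}/v_j=1+O(\delta)$, and the same computation gives

$$\dot y_j=\varepsilon\pi_j\gamma_j(N\tilde p)_j-\sum_i\pi_ia_{ii}\phi_i+O(\varepsilon\delta). \tag{7}$$

Let $\nu_j=\mu_j/(\pi_j\gamma_j)$ and $V=\sum_{j<k}\nu_j\nu_k|y_j-y_k|$. At a given time, label the members so that $y_1\ge\dots\ge y_n$, and hence $\tilde p_1\le\dots\le\tilde p_n$. At almost every time, tied coordinates have equal derivatives, so

$$\dot V=\sum_j\sigma_j\nu_j\dot y_j,\qquad \sigma_j=\sum_{k>j}\nu_k-\sum_{k<j}\nu_k.$$

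The common term in (7) cancels because $\sum_j\sigma_j\nu_j=0$. Since $\mu^\top N=0$, summation by parts yields

$$\dot V=\varepsilon\sum_{r=1}^{n-1}(\nu_r+\nu_{r+1})\sum_{j\le r}\mu_j(N\tilde p)_j+O(\varepsilon\delta).$$

By stationarity of $\mu$, the flows $\sum_{j\le r<k}\mu_jm_{jk}$ and $\sum_{k\le r<j}\mu_jm_{jk}$ are equal. Their common value $F_r$ is positive by irreducibility. Thus

$$\sum_{j\le r}\mu_j(N\tilde p)_j=\sum_{k\le r<j}\mu_jm_{jk}\tilde p_k-\sum_{j\le r<k}\mu_jm_{jk}\tilde p_k\le-F_r(\tilde p_{r+1}-\tilde p_r).$$

Also $\beta\le\varepsilon(\max_i\gamma_i)(\tilde p_n-\tilde p_1+C\delta)$. Hence, for almost all $t\ge1$,

$$\dot V\le-c\beta+C\varepsilon\delta, \tag{8}$$

where $c>0$ depends only on $W,M,\Gamma$.

Let $J(t)=\int_0^t\beta$. Integrating Lemma 1(2) gives $(1-\rho)\int_1^t\delta\le\int_0^1\delta+2J(t)$. On $[0,1]$ we have $J\le C\varepsilon$, $\delta\le\delta(0)+C\varepsilon$ and $V\le V(0)+C\varepsilon$. Integrating (8) and using $V\ge0$, we obtain

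$$(c-C\varepsilon)J(t)\le V(0)+C\varepsilon\big(1+\delta(0)\big). \tag{9}$$

For $\varepsilon<c/C$, the function $\beta$ is therefore integrable. Then $y$ converges, and $\delta\to0$ by Lemma 1(2). So $A\to\mathbf 1v_\infty^\top$ with $v_\infty\in\operatorname{int}(\Delta_n)$. Integrability of $\beta$ forces $Np(v_\infty)=0$. Thus $p(v_\infty)$ is constant and $v_\infty=x$.

For unbounded $f$, let $a_*=e^{-1-V(0)/c}\min_{i,j}a_{ij}(0)$, which does not depend on $f$. Replace $f$ by a bounded function that satisfies Assumption 1 and equals $f$ on $[0,1/a_*]$. For small $\varepsilon$, inequalities (9) and (6) show that the modified solution has all entries at least $a_*$. Then $x_j/w_j\le1/a_*$ at all times, so it also solves the original system. ∎

### A.3 Proof for Lemma 4

The tangent space of $\mathcal S$ is $\{B:B\mathbf 1=0\}$. Differentiating $w^\top A=w^\top$ and $w^\top\mathbf 1=1$ at $A^*$ shows that the derivative of $w$ in the direction $B$ is $B^\top x$. With $X=\operatorname{diag}(x)$, the Jacobian is therefore $\mathcal J=\mathcal J_0-\mathcal B\,KN\,\mathcal C$, where

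$$\mathcal J_0B=-LB,\qquad \mathcal Bu=\operatorname{diag}(u)X(I-\mathbf 1x^\top),\qquad \mathcal CB=X^{-1}B^\top x.$$

With $G=\operatorname{diag}(g(s))$, direct substitution gives $\mathcal C(s-\mathcal J_0)^{-1}\mathcal B=(I-\mathbf 1x^\top)G$. Using $N\mathbf 1=0$ and $\det(I+PQ)=\det(I+QP)$, we obtain

$$\det(s-\mathcal J)=\det(sI+L)^{n-1}\chi(s).$$

This proves the claim for $s\ne0$.

For $s=0$, expand $\chi$ in principal minors:

$$\chi(s)=\sum_{\alpha\subseteq\{1,\dots,n\}}\det\big((KN)_{\alpha\alpha}\big)\prod_{j\in\alpha}g_j(s).$$

The minor of order $n$ vanishes, and those of order $n-1$ are positive. As $s\to0$ we have $sg(s)\to\pi$, so $s^{n-1}\chi(s)$ has a positive limit. Since $\det(sI+L)$ has a simple zero at $0$, we conclude that $\det\mathcal J\ne0$. ∎

### A.4 Proof for Lemma 5

*Persistent mismatch.* We use the center-stable manifold theorem [13, Theorem III.7], in the manner of [14]. Suppose the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than $1$. Then there are a neighborhood $U$ of that point and a $C^1$ disc of positive codimension which contains every point whose forward orbit stays in $U$.

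By Lemma 4, this applies to the time-one map of (1) at $A^*$. Preimages of null sets under the flow are null. So the initial conditions whose solutions eventually remain in $U$ form a null set.

Suppose $\limsup_{t\to T}\mathcal H_1<\eta<1/2$. Then $\beta$ is bounded, $T=\infty$, and $\limsup\beta=O(\eta)$. Lemma 1(2) gives $\limsup\delta=O(\eta)$, and hence $\limsup|\log(a_{ij}/x_j)|=O(\eta)$. These constants do not depend on $A(0)$. For small $\eta$, the solution thus eventually remains in $U$. This proves the first property of failure.

*Absence of a limit.* It remains to exclude $w(t)\to w^*\ne x$ when $w^*$ is interior or $f$ is bounded. In either case $\beta$ is bounded, say by $\bar\beta$, so $T=\infty$ and $\delta$ is bounded. Moreover, $p(w(t))$ tends to a non-constant vector $p^*$.

By irreducibility of $M$, some maximizer $j$ of $p^*$ has $\lim\phi_j>0$, and some minimizer $k$ has $\lim\phi_k<0$. Since $p_k^*<f(1)$, we have $w_k^*>x_k$.

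Let $\Psi$ be the transition matrix of $\dot c=-(L+D)c$. It satisfies $\Psi(t',t)\succeq e^{-\bar\beta(t'-t)}e^{-(t'-t)L}$. By (5),

$$c^l(t+2)=\Psi(t+2,t)c^l(t)+\int_t^{t+2}\phi_l(\tau)a_{ll}(\tau)\Psi(t+2,\tau)e_l\,d\tau .$$

For large $t$, the integrand is non-positive when $l=k$ and non-negative when $l=j$. For $\tau\in[t,t+1]$, the entries of $\phi_j(\tau)\Psi(t+2,\tau)e_j$ exceed a positive constant, and Lemma 1(1) gives

$$a_{jj}(\tau)\ge e^{-\delta(\tau)-2\bar\beta}\max_ia_{ij}(t+2).$$

Hence there is $\theta\in(0,1)$ such that, for all large $t$,

$$c^k(t+2)\preceq\Psi(t+2,t)c^k(t),\qquad \Psi(t+2,t)c^j(t)\preceq\theta\,c^j(t+2).$$

Thus $\max_i a_{ik}/a_{ij}$ shrinks at least by the factor $\theta$ every two time units. This forces $w_k^*=0$, a contradiction. ∎

### A.5 Proof for Lemma 6

For $s=\sigma+\mathrm i\omega$ with $\sigma\ge0$ and $\omega>0$,

$$\operatorname{Im}R(s)=-\omega\big(L^2+2\sigma L+|s|^2I\big)^{-1}.$$

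If $W$ is transitive, then $L^2+2\sigma L$ is a Laplacian. The inverse is then non-negative with positive diagonal, which proves statement 1.

Otherwise, $b=(L^2)_{ij}>0$ for some $i\ne j$, and

$$R_{ij}(s)=w_{ij}s^{-2}+bs^{-3}+O(|s|^{-4}). \tag{10}$$

Consider the arc $s=re^{\mathrm i\vartheta}$ for large $r$. Let $\vartheta$ range over $[3\pi/8,\pi/2]$ if $w_{ij}>0$, and over $[\pi/4,5\pi/12]$ if $w_{ij}=0$. In both cases, (10) shows that $\operatorname{Re}R_{ij}<0$ on the whole arc, while $\operatorname{Im}R_{ij}$ is negative at its first endpoint and positive at its second. So $R_{ij}(s)$ is real and negative at an interior point of the arc, which lies in $\mathbb C_+$. Take $\kappa=-1/R_{ij}(s)$. ∎

### A.6 Proof for Theorem 7

Let $S=\operatorname{diag}(\mu)N$. Both $S$ and $S^\top$ are irreducible Laplacians, and $M$ is reciprocal exactly when $S$ is symmetric. With $\tilde g_j=k_jg_j/\mu_j$, we have $\chi=\det(I+\operatorname{diag}(\tilde g)S)$.

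*Sufficiency.* Assume statement 3, so that $S$ is positive semidefinite. Suppose $\chi(s)=0$ with $s\ne0$ and $\operatorname{Re}s\ge0$. By conjugation we may take $\operatorname{Im}s\ge0$. There is $z\ne0$ with $z=-\operatorname{diag}(\tilde g)Sz$. Then $u=Sz\ne0$, and

$$0\le z^*Sz=u^*z=-\sum_j\tilde g_j(s)|u_j|^2 .$$

If $\operatorname{Im}s>0$, the right-hand side is not real, by Lemma 6. If $s$ is real, then every $g_j(s)>0$ and the right-hand side is negative. Both cases are impossible. By Lemma 4, all eigenvalues of the Jacobian have negative real part. This gives statement 1, which implies statement 2.

For the converse, suppose that

$$\chi\text{ has no zero in }\mathbb C_+\text{ for any }x\in\operatorname{int}(\Delta_n)\text{ and any positive diagonal }K. \tag{11}$$

We show that (11) implies statement 3. This completes the proof, because a zero in $\mathbb C_+$ persists under small changes of $(x,\Gamma)$ by Hurwitz's theorem, and causes almost sure failure by Lemma 5.

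*Necessity of transitivity.* Fix $i\ne j$ and $\kappa>0$. Let $x\to e_i$ and $K\to(\kappa/N_{jj})e_je_j^\top$. Then $\chi\to1+\kappa R_{ij}$, locally uniformly on $\mathbb C_+$. The limit tends to $1$ at infinity, so it is zero-free by (11). By Lemma 6, $W$ is transitive. In particular, $w_{nj}>0$ for all $j<n$.

*Necessity of reciprocity.* Let $S_0$ be the leading $(n-1)\times(n-1)$ block of $S$. Put $H=S_0^{-1}$ and $E=[\,I_{n-1},\,-\mathbf 1\,]$. Since $S$ has zero row and column sums, $S=E^\top S_0E$. Therefore

$$\chi=\det S_0\cdot\det\big(H+\operatorname{diag}(\tilde g_1,\dots,\tilde g_{n-1})+\tilde g_n\mathbf 1\mathbf 1^\top\big).$$

Suppose $S$ is not symmetric. Then neither is $H$, so $n\ge3$ and, after relabeling, $h_{12}\ne h_{21}$.

We take three successive limits. First let $x\to e_n$, so that $g_j\to R_{nj}$. Next, for arbitrary $\kappa_j>0$, put

$$s=r\zeta,\qquad k_n=r\mu_n,\qquad k_j=r^2\mu_j\kappa_j/w_{nj}\quad(j<n),$$

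and let $r\to\infty$. Since $R(s)=s^{-1}I-s^{-2}L+O(|s|^{-3})$, we get $\tilde g_n\to1/\zeta$ and $\tilde g_j\to\kappa_j/\zeta^2$. Finally, divide by $\kappa_3\cdots\kappa_{n-1}$ and let these numbers tend to infinity.

Each limit is locally uniform on $\mathbb C_+$ and not identically zero. By (11) and Hurwitz's theorem, for all $\kappa_1,\kappa_2>0$ the polynomial

$$q(\zeta)=\det\begin{pmatrix}h_{11}\zeta^2+\zeta+\kappa_1&h_{12}\zeta^2+\zeta\\ h_{21}\zeta^2+\zeta&h_{22}\zeta^2+\zeta+\kappa_2\end{pmatrix}$$

has no root in $\mathbb C_+$.

Let $z$ be column $l$ of $H$, extended by $z_n=0$. It is non-negative and satisfies $(Sz)_j=0$ for $j\ne l,n$. By the maximum principle, $h_{jl}\le h_{ll}$. The same argument for $S^\top$ gives $h_{lj}\le h_{ll}$.

Put $h=(h_{12}+h_{21})/2\ge0$ and $d=(h_{12}-h_{21})/2\ne0$. Then $\kappa_l=h_{ll}-h\ge|d|>0$ is an admissible choice for $l=1,2$. With this choice,

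$$q(\zeta)=(\zeta^2+1)\big[(\kappa_1+\kappa_2)(h\zeta^2+\zeta)+\kappa_1\kappa_2(\zeta^2+1)\big]+d^2\zeta^4 .$$

The coefficients of $q$ satisfy $b_4>0$, $b_1=b_3=\kappa_1+\kappa_2$, and $b_0-b_2+b_4=q(\mathrm i)=d^2$. Hence

$$b_1b_2b_3-b_0b_3^2-b_1^2b_4=-(\kappa_1+\kappa_2)^2d^2<0,$$

which contradicts the Routh–Hurwitz inequality. So $M$ is reciprocal. ∎

### A.7 Proof for Proposition 8

We use the Hopf theorem in the following form [15]. Consider a smooth system with parameter $\sigma$ and equilibrium $0$. Suppose it has a simple eigenvalue $\lambda(\sigma)$ with $\lambda(0)=\mathrm i\omega_0\neq0$ and $\operatorname{Re}\lambda'(0)\ne0$. Suppose also that $\mathrm ik\omega_0$ is not an eigenvalue at $\sigma=0$ for $k=0,2,3,\dots$. Then there is a smooth family of periodic orbits of small amplitude $a$, with parameter $\sigma(a)=O(a^2)$ and frequency $\omega(a)=\omega_0+O(a^2)$. Their nontrivial critical Floquet exponent is $-a\sigma'(a)(\operatorname{Re}\lambda'(0)+o(1))$.

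*A limiting system.* Take $\varepsilon=1$ and $x=(\theta,\theta,1-2\theta)$. Use the coordinates $\xi_{ij}=a_{ij}/\theta$ for $j=1,2$. Then $x_j/w_j=1/\sum_iw_i\xi_{ij}$, and $w$ is analytic in $A$ near $\mathbf 1e_3^\top$. So (5) extends in a $C^1$ way to $\theta=\gamma_3=0$, where it becomes

$$\dot\xi_{ij}=\tfrac13\sum_k\xi_{kj}-\xi_{ij}+\mathbf 1_{\{i=j\}}\phi_j\xi_{jj},\qquad p=\big(f(1/\xi_{31}),f(1/\xi_{32}),f(1)\big).$$

The differences $\xi_{21}-\xi_{31}$ and $\xi_{12}-\xi_{32}$ decay as $e^{-t}$. We restrict to the invariant set on which they vanish.

For $\sigma>0$, let $f(r)=C-r^{-1/\sigma}$ for $r\ge1/2$. Extend $f$ by its tangent line to $[0,1/2]$, and take $C$ so large that $f\ge0$. Set $(\gamma_1,\gamma_2)=(5,8)/\sigma$, and substitute $\xi_{3j}=e^{\sigma q_j}$, $\xi_{jj}=\xi_{3j}e^{y_j}$ and $t=3\sigma\tau$. Near the origin, with functions of vectors taken entry-wise, we obtain

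$$q'=e^y-\mathbf 1,\qquad y'=-B(e^q-\mathbf 1)-\sigma h(y),\qquad B=\begin{pmatrix}10&-5\\-8&16\end{pmatrix}, \tag{12}$$

where $h(y)=e^y+\mathbf 1-2e^{-y}=3y+O(|y|^2)$. System (12) is defined for all real $\sigma$.

*Bifurcation.* The matrix $B$ is self-adjoint for $\langle b,c\rangle=b_1c_1/5+b_2c_2/8$. It has eigenvectors $v=(5,4)$ and $u=(1,-2)$, with eigenvalues $6$ and $20$. Writing $v^2=(25,16)$, we have

$$v^2=(33v+10u)/7,\qquad\langle v,v\rangle=7,\qquad\langle u,v^2\rangle=1.$$

The characteristic polynomial of (12) at the origin is $(s^2+3\sigma s+6)(s^2+3\sigma s+20)$. The Hopf theorem applies with $\omega_0=\sqrt6$. With $\vartheta=\omega(a)\tau$, the periodic orbits satisfy

$$q=av\cos\vartheta+a^2Q(\vartheta)+O(a^3),\qquad y=-a\sqrt6\,v\sin\vartheta+O(a^2).$$

The terms of order $a^2$ in $q''=e^yy'$ give

$$6Q_{\vartheta\vartheta}+BQ=3\sqrt6\,v^2\sin2\vartheta-\tfrac12Bv^2\cos^2\vartheta .$$

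Consequently $(B-6I)q'$ is of order $a^2$ and has mean zero. At that order, its coefficient of $\cos2\vartheta$ is

$$36(B-6I)(B-24I)^{-1}v^2=-180u .$$

Pair the second equation of (12) with $q'$, and average over a period. The terms $\langle q',y'\rangle$, $\langle q',Bq\rangle$ and $\langle q',e^q-\mathbf 1-q\rangle$ are exact derivatives, so

$$\sigma\,\overline{\langle q',h(y)\rangle}=-\overline{\langle(B-6I)q',\,e^q-\mathbf 1-q\rangle}.$$

The left-hand side is $\sigma(63a^2+O(a^3))$. Since $e^q-\mathbf 1-q=\frac14a^2v^2(1+\cos2\vartheta)+O(a^3)$, the right-hand side is $\frac{45}2a^4+O(a^5)$. Therefore

$$\sigma(a)=\tfrac5{14}a^2+O(a^3),$$

and the orbits occur at admissible values $\sigma>0$.

*Persistence.* Fix a small $a>0$. The nontrivial critical Floquet multiplier differs from $1$, because $\sigma'(a)\ne0$. Two further multipliers are close to $\exp(\pm2\pi\mathrm i\sqrt{10/3})\ne1$. The two decaying differences contribute multipliers less than $1$.

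So $1$ is a simple multiplier of the orbit in the six-dimensional limiting system. By the implicit function theorem for the return map, the orbit persists for small $\theta,\gamma_3>0$. It lies in $\mathcal S$, and $w_j/\theta$ is close to the non-constant function $\xi_{3j}$. ∎

### A.8 Proofs for Section 4

The matrix (4) is row-stochastic and irreducible. Suppose $x_j=\bar x_b/n_b$ on each group $b$. Let $\bar L=I-\bar W$ and $\bar g(s)^\top=\bar x^\top(sI+\bar L)^{-1}$. Substitution in $g^\top(sI+L)=x^\top$ shows that

$$g_j=\bar g_b/n_b\quad\text{for $j$ in group $b$}. \tag{13}$$

*Proof of Theorem 9.* Here $\bar x_b=n_b/n$ and $K=kI$, with $k=\varepsilon f'(1)$. If $\bar W$ is transitive, Lemma 6 and (13) give $\operatorname{Im}g_j(s)<0$ for $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$. This is the only consequence of transitivity used in the sufficiency argument of A.6, so the team learns locally.

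If $\bar W$ is not transitive, Lemma 6 gives $a\ne b$ and $\kappa>0$ such that $1+\kappa[(sI+\bar L)^{-1}]_{ab}$ has a zero in $\mathbb C_+$. Let every group except $a$ have size $2$. As $n_a\to\infty$ we have $\bar x\to e_a$, so $1+\kappa\bar g_b$ has a zero in $\mathbb C_+$ for large $n_a$.

For the two members $j,j'$ of group $b$, the vector $z=e_j-e_{j'}$ satisfies $Nz=z$. Hence

$$\big(I+\operatorname{diag}(g)KN\big)z=(1+k\bar g_b/2)\,z. \tag{14}$$

Take $k=2\kappa$ and apply Lemma 5. ∎

*Verification of Example 10.* Solving the cyclic equations $(s+1)\bar g_b=\bar x_b+\bar g_{b-1}$ gives

$$\bar g_4(s)=\frac{2s^3+7s^2+9s+32}{32\big((s+1)^4-1\big)}.$$

Since $7\cdot9<2\cdot32$, the numerator has a root in $\mathbb C_+$. By Hurwitz's theorem, $2/k+\bar g_4$ has a zero there for all large $k$. Equation (14) and Lemma 5 give almost sure failure. ∎

*Proof of Theorem 11.* If $\bar x^\top\bar L=0$, then $g(s)=x/s$ by (13). A zero $s\ne0$ of $\chi$ is then the negative of an eigenvalue of the Laplacian $XKN$, so $\operatorname{Re}s<0$. Lemma 4 gives local learning.

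If $\bar x^\top\bar L\ne0$, then, since its entries sum to zero, $c=-(\bar x^\top\bar L)_b>0$ for some $b$. The expansion $\bar g_b(s)=\bar x_b/s+c/s^2+O(|s|^{-3})$ shows that $\operatorname{Re}\bar g_b(\mathrm i\omega)<0$ for large $\omega$. By continuity and the open mapping theorem, $-1/\bar g_b$ maps some open subset of $\mathbb C_+$ onto an open subset of $\mathbb C_+$.

The numbers $\kappa(1-\lambda)$, with $\kappa>0$ and $\lambda\ne1$ a root of unity, are dense in $\mathbb C_+$. Hence $1+\kappa(1-\lambda)\bar g_b(s)=0$ for some such $\kappa,\lambda$ and some $s\in\mathbb C_+$.

Let $n_b$ be the order of $\lambda$. Let $M_0$ be the permutation matrix that cycles group $b$ and fixes everyone else. It has an eigenvector supported on group $b$ with eigenvalue $\lambda$. For $M=M_0$ and $K=n_b\kappa I$, this eigenvector shows that $\chi(s)=0$. A zero in $\mathbb C_+$ persists for the irreducible matrix $(1-t)M_0+\frac tn\mathbf 1\mathbf 1^\top$ when $t>0$ is small. By Lemma 5, that team fails almost surely. ∎

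*Proof of Corollary 12.* Since $W(A)\mathbf 1=\mathbf 1$ identically, every derivative of $W$ annihilates $A^*=\mathbf 1x^\top$. The Jacobian at $A^*$ is therefore the one for the fixed irreducible matrix $W(A^*)$. For this matrix, $x_iw_{ij}=x_ix_j=x_jw_{ji}$ on every edge. Thus $x^\top L=0$ and $g(s)=x/s$, and the first paragraph of the preceding proof applies. ∎
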